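\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\given}{\,|\,}

\begin{document}

\title{\huge A Short Proof of the Optimality Bound for\\ Model-Agnostic Meta-Learning}
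\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Cai, Yang, and Wang (2020) bound the optimality gap of an $\epsilon$-stationary point of model-agnostic meta-learning (MAML) by a stationarity error plus the error of approximating a target function with the features. We give a short, self-contained proof of their theorem for reinforcement learning. It rests on one telescoping sum and one linear functional, which sends the features to the meta-gradient and the target function to the optimality gap. We do not invoke the policy gradient theorem, differentiate a policy, or estimate the density of the meta-gradient. The argument also shows that the original formula for the meta-gradient omits factors of $1/(1-\gamma)$. We prove the original inequality, with its constant, for the original formula, and a corrected inequality for the exact gradient. An example with two actions shows that a correction is unavoidable.
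\end{abstract}

\section{Introduction}
Model-agnostic meta-learning (MAML) \citep{finn2017} trains a common starting point for several subtasks and scores it by the performance reached after one step of adaptation to each of them. This score, the meta-objective, is in general neither convex nor concave. Convergence results for gradient methods therefore deliver approximate stationary points \citep{fallah2020,fallah2021}, and one would like to know how good these points are.

\citet{wang2020} give an answer. Their main result, Theorem 3.5 of the arXiv version, concerns meta-reinforcement learning (meta-RL) with a feature mapping $\phi$. It bounds the optimality gap of an $\epsilon$-stationary point $\omega$ by $R\cdot\epsilon$ plus a multiple of the distance from an explicit function $f_\omega$ to the class $\{\phi^\top v:\|v\|_2\le R\}$. They prove a parallel result for meta-supervised learning (meta-SL) and extend both results to neural networks.

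In this work, we prove the main result from the definitions. We use a linear functional $\Lambda$, an expectation over two successively sampled state-action pairs, for which
\begin{equation}\label{eq:idea}
\text{optimality gap}=\Lambda(f_\omega)=\Lambda(\phi)^\top v+\Lambda(f_\omega-\phi^\top v).
\end{equation}
The vector $\Lambda(\phi)$ is the meta-gradient, so stationarity controls the first term. The second term is an average of the residual at the two sampled pairs, with bounded coefficients.

\vskip4pt
\noindent{\bf Challenge.} A short proof has to deal with two issues.
\begin{itemize}
\item The parameter enters an adapted policy both directly and through an action-value function. The original proof imports the policy gradient theorem for both levels and the performance difference lemma for the gap. It then rewrites the meta-gradient through a density, moves the resulting inequality to a common measure, and bounds the $L_2$-norm of the density piece by piece.
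\item The policy gradient theorem is quoted there without the factor $1/(1-\gamma)$ that the normalization requires. Hence the vector denoted by $\nabla L$ in Proposition 3.2 and Algorithm 1 of \citet{wang2020} is in general not the gradient of the meta-objective $L$. The function $f_\omega$ inherits the omission.
\end{itemize}

\vskip4pt
\noindent{\bf Contribution.} We simplify the proof in two places. First, we obtain both levels of differentiation from the same telescoping sum that gives the gap. Moving the parameter tilts each policy exponentially, and the change in value under a tilt has an exact expression, \eqref{eq:tilt}, with a fixed measure and no normalizing constant. Second, we estimate the residual directly at the two sampled pairs. This removes the estimates of the density, and the regularity assumption is used in a single line.

The same proof covers both meanings of $\nabla L$. For the vector computed by \citet{wang2020}, it gives their inequality with the same $f_\omega$ and the same constant. For the exact gradient, it gives the inequality with the missing factors restored. The remaining combination, the exact gradient with the uncorrected $f_\omega$, is false (\S\ref{sec:example}). We include the meta-SL theorem for completeness, with a proof that only condenses the original one. We do not revisit the corollaries on neural networks.

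\vskip4pt
\noindent{\bf Related Work.} The closest work is that of \citet{wang2020}. The function $f_\omega$, the visitation measures, and the idea of subtracting the stationarity condition from the gap, which underlies \eqref{eq:idea}, are theirs. A single-task predecessor is Theorem 4.8 of \citet{wang2019}. See also \citet{bhandari2019} and \citet{agarwal2021} on stationary points of policy gradient methods, and \citet{molybog2020} on the landscape of MAML. \citet{xu2024} compute meta-gradients for a broader family of adaptation rules, with the factor $1/(1-\gamma)$ present, and refer to \citet{wang2020} for optimality on the meta-objective. We know of no other proof of the theorem.

The telescoping sum is the performance difference lemma of \citet{kakade2002}. Deriving the policy gradient theorem \citep{sutton2000} from a difference formula is an established idea \citep{cao2007,schulman2015,lee2020}. Lemma \ref{lem:tilt} is a form of this idea for exponential tilts, arranged so that the conclusion at the inner level supplies the hypothesis at the outer level.

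\vskip4pt
\noindent{\bf Notation.} Let $[n]=\{1,\ldots,n\}$ and $\cB_R=\{v\in\RR^d:\|v\|_2\le R\}$. For a probability measure $\mu$, the symbols $\EE_\mu$, $\langle\cdot,\cdot\rangle_\mu$, and $\|\cdot\|_\mu$ stand for the expectation and for the inner product and norm of $L_2(\mu)$. All functions are measurable. Linear functionals act on vector-valued functions coordinatewise.

\section{Background}
This section fixes the conventions, which agree with those of \citet{wang2020}.

\subsection{Reinforcement Learning}
Consider a Markov decision process (MDP) with state space $\cS$, finite action space $\cA$, transition kernel $P$, mean reward $r$ with $|r|\le Q_{\max}$, discount factor $\gamma\in(0,1)$, and initial distribution $\zeta$. We abbreviate a state-action pair by $z=(s,a)$. For the trajectory $(z_k)_{k\ge0}$ of a policy $\pi$, let
\[
V^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\EE\bigl[r(z_k)\given s_0=s\bigr],\qquad
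\sigma^\mu_\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\,\PP_{s_0\sim\mu}(z_k\in\cdot\,)
\]
be the value function and the visitation measure started from $\mu$. The expected total reward is $J(\pi)=\EE_\zeta[V^\pi]$. The action-value and advantage functions are
\begin{equation}\label{eq:Q}
Q^\pi(z)=(1-\gamma)\,r(z)+\gamma\,\EE_{P(\cdot\given z)}[V^\pi],\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
\end{equation}
Advantages are bounded and centered, that is,
\begin{equation}\label{eq:center}
|A^\pi|\le2Q_{\max},\qquad \sum_{a\in\cA}\pi(a\given s)\,A^\pi(s,a)=0,\quad\forall s\in\cS.
\end{equation}

\subsection{Meta-Learning}
We are given $n$ subtasks and a rule that adapts a shared parameter $\theta\in\RR^d$ to each of them. The meta-objective $L(\theta)$ is the average of the $n$ objectives after adaptation. It is maximized in meta-RL and minimized in meta-SL. In both cases $\theta^*$ denotes a global optimizer.

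\section{Meta-Reinforcement Learning}
We introduce the functional $\Lambda$, relate it to the meta-gradient, and then state the optimality bound.

\subsection{Problem Setup and Algorithm}
The subtasks are MDPs $(\cS,\cA,P_i,r_i,\gamma_i,\zeta_i)$ with $|r_i|\le Q_{\max}$, and a subscript $i\in[n]$ indicates the MDP in use. Given $\phi:\cS\times\cA\to\RR^d$ and $\tau,\eta>0$, the shared policy and the adapted policies are
\begin{equation}\label{eq:policies}
\pi_\theta(\cdot\given s)\propto\exp\bigl(\phi(s,\cdot)^\top\theta/\tau\bigr),\qquad
\pi_{i,\theta}(\cdot\given s)\propto\exp\bigl(\phi(s,\cdot)^\top\theta/\tau+\eta\,Q_i^{\pi_\theta}(s,\cdot)\bigr).
\end{equation}
The latter is the closed form of one step of proximal policy optimization \citep{liu2019}. The meta-objective is $L(\theta)=n^{-1}\sum_{i=1}^nJ_i(\pi_{i,\theta})$.

Fix $\omega\in\RR^d$, and write $A_i=A_i^{\pi_\omega}$ and $A_i^+=A_i^{\pi_{i,\omega}}$ for the advantages before and after adaptation.

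\begin{definition}[Two-Sample Functional]\label{def:Lambda}
In the $i$-th MDP, let $\sigma_i$ be the visitation measure of $\pi_{i,\omega}$ started from $\zeta_i$, and let $\sigma_i^z$ be that of $\pi_\omega$ started from $P_i(\cdot\given z)$. Draw $z\sim\sigma_i$ and then $z'\sim\sigma_i^z$. Denote the expectation over this pair by $\EE_i$ and the law of $z'$ by $\varsigma_i$. Given weights $\kappa_1,\ldots,\kappa_n>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(h)=\frac1{n\tau}\sum_{i=1}^n\kappa_i\,\EE_i\Bigl[A_i^+(z)\,\bigl(h(z)+\eta\gamma_i\kappa_i\,A_i(z')\,h(z')\bigr)\Bigr]
\end{equation}
for every $h$ that is integrable under all $\sigma_i$ and $\varsigma_i$.
\end{definition}

With $\kappa_i=1$, the vector $\Lambda(\phi)$ is, term for term, the expression for $\nabla L(\omega)$ in Proposition 3.2 of \citet{wang2020}, along which their Algorithm 1 ascends. As that expression requires, we take $\phi$ to be integrable under all $\sigma_i$ and $\varsigma_i$. The exact gradient corresponds to different weights.

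\begin{proposition}[Exact Meta-Gradient]\label{prop:grad}
Suppose that $\phi$ is bounded or, more generally, that
\[
m(s)=\max_{a\in\cA}\|\phi(s,a)\|_2\qquad\text{and}\qquad m_i(s)=\max_{a\in\cA}\EE_{\sigma_i^{(s,a)}}[m]
\]
are finite and $\sigma_i$-integrable for each $i\in[n]$. Then $\nabla L(\omega)=\Lambda(\phi)$ with $\kappa_i=1/(1-\gamma_i)$.
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:grad}.
\end{proof}

The condition on $\phi$ justifies differentiation under the expectation, which the original proof performs without stating a condition. It is used nowhere else.

\subsection{Theoretical Results}
Let $\varrho=n^{-1}\sum_{i=1}^n\varsigma_i$. \citet{wang2020} impose the following condition at every parameter. We need it only at $\omega$.

\begin{assumption}[Regularity of Visitation Measures]\label{asu:C0}
There is $C_0>0$ such that $\|\ud\sigma_i/\ud\varrho\|_\varrho\le C_0$ and $\|\ud\varsigma_i/\ud\varrho\|_\varrho\le C_0$ for all $i\in[n]$.
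\end{assumption}

Let $\sigma_i^*$ be the visitation measure of $\pi_{i,\theta^*}$ started from $\zeta_i$, and let $G_i(z')=\EE_i[A_i^+(z)\given z']$. The target function is
\begin{equation}\label{eq:f}
f_\omega=\biggl(\sum_{i=1}^n\frac{A_i^+}{1-\gamma_i}\,\frac{\ud\sigma_i^*}{\ud\varrho}\biggr)\bigg/\biggl(\sum_{i=1}^ng_i\,\frac{\ud\varsigma_i}{\ud\varrho}\biggr),
\qquad
g_i=\frac{\kappa_i}{\tau}\Bigl(A_i^+\,\frac{\ud\sigma_i}{\ud\varsigma_i}+\eta\gamma_i\kappa_i\,G_i\,A_i\Bigr).
\end{equation}
As in the original statement, the Radon--Nikodym derivatives in this definition are understood to exist. A quotient $0/0$ may be given any real value. Any other quotient by zero is infinite, and if this occurs on a set of positive measure, the bound below is $+\infty$.

\begin{theorem}[Optimality Gap in Meta-RL]\label{thm:rl}
Fix any weights $\kappa_i>0$ and let Assumption \ref{asu:C0} hold. If $\epsilon>0$ and $\Lambda(\phi)^\top v\le\epsilon$ for all $v\in\cB_1$, then for every $R>0$,
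\begin{equation}\label{eq:main}
L(\theta^*)-L(\omega)\le R\cdot\epsilon+C\cdot\inf_{v\in\cB_R}\|f_\omega-\phi^\top v\|_\varrho,
\end{equation}
where
\[
C=\frac{2C_0Q_{\max}}{n\tau}\sum_{i=1}^n\kappa_i\,(1+2Q_{\max}\,\eta\gamma_i\kappa_i).
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:rl}.
\end{proof}

Two choices of weights are of interest.
\begin{itemize}
\item For $\kappa_i=1$, the function $f_\omega$ is that of \citet{wang2020}, and $C=2C_0Q_{\max}/\tau\cdot(1+2Q_{\max}\overline\gamma\eta)$ with $\overline\gamma=n^{-1}\sum_i\gamma_i$. This is their Theorem 3.5, with $\nabla L(\omega)$ given by their formula.
\item For $\kappa_i=1/(1-\gamma_i)$, Proposition \ref{prop:grad} turns the hypothesis into $\|\nabla L(\omega)\|_2\le\epsilon$ for the exact gradient. This is their theorem with the missing factors restored in $g_i$ and in $C$.
\end{itemize}
The proof never uses the form or the optimality of the policies $\pi_{i,\theta^*}$. One may replace them, in both $L(\theta^*)$ and $\sigma_i^*$, by arbitrary policies, such as the optimal policies of the individual subtasks considered by \citet{xu2024}.

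\section{Meta-Supervised Learning}
We now record the supervised counterpart, Theorem 4.4 of \citet{wang2020}, in which convexity replaces the telescoping sum.

\subsection{Problem Setup and Algorithm}
Let $\rho$ be a distribution on $\cX$, and let $\cH\subseteq L_2(\rho)$ be a Hilbert space containing $h_\theta=\phi^\top\theta$ for all $\theta\in\RR^d$, where now $\phi:\cX\to\RR^d$. The $i$-th subtask has a distribution $\cD_i$ on $\cX\times\cY$ and the risk $R_i(h)=\EE_{\cD_i}[\ell(h,(x,y))]$. Adaptation is one gradient step, so that
\[
\theta_i=\theta-\eta\,\nabla_\theta R_i(h_\theta),\qquad L(\theta)=\frac1n\sum_{i=1}^nR_i(h_{\theta_i}).
\]

\begin{assumption}[Regularity of Risks]\label{asu:sl}
Each $R_i$ is convex and Fr\'echet differentiable on $\cH$. The loss $\ell(h_\theta,(x,y))$ is twice differentiable in $\theta$, and $R_i(h_\theta)$ may be differentiated twice under the expectation.
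\end{assumption}
The last clause makes explicit the use of the Leibniz rule in the original proof.

\subsection{Theoretical Results}
Fix $\omega\in\RR^d$. Let $a_i\in\cH$ represent the Fr\'echet derivative of $R_i$ at $h_{\omega_i}$, let $\cM=n^{-1}\sum_i\cD_i$, and let $\lambda=\cM\otimes\rho$. With the same convention on quotients as before, define
\begin{align*}
w(x,y,x')&=\frac1n\sum_{i=1}^na_i(x')\,\frac{\ud\cD_i}{\ud\cM}(x,y),\\
u(x,y,x')&=\frac1n\sum_{i=1}^na_i(x')\,\bigl(h_{\omega_i}(x')-h_{\theta_i^*}(x')\bigr)\Big/w(x,y,x'),\\
\phi_{\ell,\omega}(x,y,x')&=\bigl(I_d-\eta\,\nabla_\omega^2\ell(h_\omega,(x,y))\bigr)\,\phi(x').
\end{align*}

\begin{theorem}[Optimality Gap in Meta-SL]\label{thm:sl}
Let Assumption \ref{asu:sl} hold. If $\nabla L(\omega)^\top v\le\epsilon$ for all $v\in\cB_1$, then for every $R>0$,
\[
L(\omega)-L(\theta^*)\le R\cdot\epsilon+\|w\|_\lambda\cdot\inf_{v\in\cB_R}\|u-\phi_{\ell,\omega}^\top v\|_\lambda,
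\]
where the right-hand side is read as $+\infty$ if the infimum is infinite.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:sl}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
Agarwal, A., Kakade, S.~M., Lee, J.~D. and Mahajan, G. (2021).
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22. arXiv:1908.00261.

\bibitem[Bhandari and Russo(2019)]{bhandari2019}
Bhandari, J. and Russo, D. (2019).
Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

\bibitem[Cao(2007)]{cao2007}
Cao, X.-R. (2007).
\emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach}. Springer.

\bibitem[Fallah et~al.(2020)]{fallah2020}
Fallah, A., Mokhtari, A. and Ozdaglar, A. (2020).
On the convergence theory of gradient-based model-agnostic meta-learning algorithms.
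In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Fallah et~al.(2021)]{fallah2021}
Fallah, A., Georgiev, K., Mokhtari, A. and Ozdaglar, A. (2021).
On the convergence theory of debiased model-agnostic meta-reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2002.05135.

\bibitem[Finn et~al.(2017)]{finn2017}
Finn, C., Abbeel, P. and Levine, S. (2017).
Model-agnostic meta-learning for fast adaptation of deep networks.
In \emph{International Conference on Machine Learning}.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}.

\bibitem[Lee(2020)]{lee2020}
Lee, D. (2020).
Advanced policies: A first-principles path from policy gradient to Q-learning. arXiv:2005.08844.

\bibitem[Liu et~al.(2019)]{liu2019}
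Liu, B., Cai, Q., Yang, Z. and Wang, Z. (2019).
Neural proximal/trust region policy optimization attains globally optimal policy. arXiv:1906.10306.

\bibitem[Molybog and Lavaei(2020)]{molybog2020}
Molybog, I. and Lavaei, J. (2020).
When does MAML objective have benign landscape? arXiv:2006.00453.

\bibitem[Schulman et~al.(2015)]{schulman2015}
Schulman, J., Levine, S., Abbeel, P., Jordan, M. and Moritz, P. (2015).
Trust region policy optimization.
In \emph{International Conference on Machine Learning}.

\bibitem[Sutton et~al.(2000)]{sutton2000}
Sutton, R.~S., McAllester, D., Singh, S. and Mansour, Y. (2000).
Policy gradient methods for reinforcement learning with function approximation.
In \emph{Advances in Neural Information Processing Systems 12}, 1057--1063.

\bibitem[Wang et~al.(2019)]{wang2019}
Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2019).
Neural policy gradient methods: Global optimality and rates of convergence. arXiv:1909.01150.

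\bibitem[Wang et~al.(2020)]{wang2020}
Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2020).
On the global optimality of model-agnostic meta-learning.
In \emph{International Conference on Machine Learning}, PMLR 119, 9837--9846. arXiv:2006.13182.

\bibitem[Xu and Zhu(2024)]{xu2024}
Xu, S. and Zhu, M. (2024).
Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2410.09728.

\end{thebibliography}

\newpage
\appendix

\section{Meta-RL with a Single State}\label{sec:example}
The following example explains why the weights $\kappa_i$ are needed. None of the proofs depends on it.

\begin{proposition}[Necessity of a Correction]\label{prop:example}
There is an instance with one state, two actions, and two subtasks in which Assumption \ref{asu:C0} holds at every parameter with a common $C_0$, and yet \eqref{eq:main} with $\kappa_i=1$ fails for $\omega=0$, $R=1$, and $\epsilon=\|\nabla L(0)\|_2>0$, where $\nabla L$ is the exact gradient. It fails for every value of the constant $C$.
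\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:example}.
\end{proof}

\section{Proof of Main Result}

\subsection{Proof of Theorem \ref{thm:rl}}\label{pf:rl}
\begin{proof}
Fix $v\in\cB_R$ and let $\xi=f_\omega-\phi^\top v$. We may assume that $\|\xi\|_\varrho<\infty$. By the Cauchy--Schwarz inequality and Assumption \ref{asu:C0}, both $\EE_i|\xi(z)|$ and $\EE_i|\xi(z')|$ are at most $C_0\|\xi\|_\varrho$. Hence $\Lambda$ is defined at $\xi$ and at $f_\omega$. Bounding each advantage in \eqref{eq:Lambda} by $2Q_{\max}$ gives $|\Lambda(\xi)|\le C\|\xi\|_\varrho$.

Next, we have
\begin{equation}\label{eq:gap}
\Lambda(f_\omega)=\frac1n\sum_{i=1}^n\EE_{\varsigma_i}[g_i\,f_\omega]
=\frac1n\sum_{i=1}^n\frac{\EE_{\sigma_i^*}[A_i^+]}{1-\gamma_i}
=L(\theta^*)-L(\omega).
\end{equation}
For the first equality, change the measure from $\sigma_i$ to $\varsigma_i$ in the first term of \eqref{eq:Lambda} and condition on $z'$ in the second. The second equality is \eqref{eq:f} with the denominator cleared, integrated against $\varrho$. The third is Lemma \ref{lem:pd}. By linearity,
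\[
L(\theta^*)-L(\omega)=\Lambda(\phi)^\top v+\Lambda(\xi)\le R\cdot\epsilon+C\,\|\xi\|_\varrho.
\]
Since $v\in\cB_R$ was arbitrary, \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sl}}\label{pf:sl}
\begin{proof}
Fix $v\in\cB_R$ such that $\xi=u-\phi_{\ell,\omega}^\top v$ lies in $L_2(\lambda)$. The function $w$ also lies in $L_2(\lambda)$, because $\ud\cD_i/\ud\cM\le n$. Convexity and the chain rule give, respectively,
\begin{align*}
L(\omega)-L(\theta^*)&\le\frac1n\sum_{i=1}^n\langle a_i,h_{\omega_i}-h_{\theta_i^*}\rangle_\rho=\EE_\lambda[w\,u],\\
\nabla L(\omega)&=\frac1n\sum_{i=1}^n\EE_{\cD_i}\bigl[I_d-\eta\,\nabla_\omega^2\ell(h_\omega,(x,y))\bigr]\,\langle a_i,\phi\rangle_\rho=\EE_\lambda[w\,\phi_{\ell,\omega}].
\end{align*}
Therefore $L(\omega)-L(\theta^*)\le\nabla L(\omega)^\top v+\langle w,\xi\rangle_\lambda\le R\cdot\epsilon+\|w\|_\lambda\|\xi\|_\lambda$.
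\end{proof}

\section{Proof of Auxiliary Result}

\subsection{Proof of Proposition \ref{prop:grad}}\label{pf:grad}
\begin{proof}
Let $v\in\cB_1$, $h=\phi^\top v$, and $\theta=\omega+tv$ with $t\downarrow0$. By \eqref{eq:policies}, both levels are exponential tilts,
\[
\pi_\theta\propto\pi_\omega\,e^{th/\tau},\qquad
\pi_{i,\theta}\propto\pi_{i,\omega}\,e^{t(h/\tau+\eta q_t)},\qquad
\text{where }q_t=(Q_i^{\pi_\theta}-Q_i^{\pi_\omega})/t.
\]
Apply Lemma \ref{lem:tilt} to the first tilt, with $\mu=P_i(\cdot\given z)$ and $M=m/\tau$. By \eqref{eq:Q}, it shows that $q_t(z)\to\gamma_i\kappa_i\,\EE_{\sigma_i^z}[A_i\,h]/\tau$ and that $|q_t|$ is at most a constant multiple of $m_i$. The lemma therefore applies to the second tilt, with $\mu=\zeta_i$ and $M$ a constant multiple of $m+m_i$, and yields
\[
\frac{J_i(\pi_{i,\theta})-J_i(\pi_{i,\omega})}{t}\longrightarrow
\frac{\kappa_i}{\tau}\,\EE_{z\sim\sigma_i}\Bigl[A_i^+(z)\,\bigl(h(z)+\eta\gamma_i\kappa_i\,\EE_{\sigma_i^z}[A_i\,h]\bigr)\Bigr].
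\]
Averaging over $i$, the derivative of $L$ at $\omega$ in the direction $v$ is $\Lambda(h)=\Lambda(\phi)^\top v$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{pf:example}
\begin{proof}
Take $\cA=\{1,2\}$, $r_i(a)=\mathbf 1\{a=i\}$, $\gamma_1=1/4$, $\gamma_2=3/4$, and $\tau=\eta=d=1$. For now, let $\phi$ be any feature with $\delta=\phi(1)-\phi(2)\ne0$. With $\psi(x)=1/(1+e^{-x})$, equations \eqref{eq:Q} and \eqref{eq:policies} give
\[
L(\theta)=\bigl(\psi(3/4+\delta\theta)+\psi(1/4-\delta\theta)\bigr)/2.
\]
Since $\psi'(x)=1/(2+2\cosh x)$ strictly decreases in $|x|$, the unique maximizer satisfies $\delta\theta^*=-1/4$. Thus the gap $\Delta=L(\theta^*)-L(0)$ is positive. At any parameter $\theta$ we have $\varsigma_i=\varrho=\pi_\theta$ and $\sigma_i=\pi_{i,\theta}\le e\,\pi_\theta$, so Assumption \ref{asu:C0} holds with $C_0=e$.

Let $\omega=0$ and $\kappa_i=1$, and put $b_1=\psi'(3/4)$ and $b_2=\psi'(1/4)$. As $\cosh(3/4)<3/2$, we have $1/5<b_1<b_2<1/4$. The samples $z$ and $z'$ are independent, so $G_i=0$ by \eqref{eq:center}. Moreover, $\sigma_i(a)A_i^+(a)$ equals $(1-\gamma_i)b_i$ for $a=i$ and $-(1-\gamma_i)b_i$ otherwise. The denominator in \eqref{eq:f} therefore takes the nonzero values $\pm(3b_1-b_2)/2$, and \eqref{eq:gap} reads
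\[
\Delta=\Lambda(f_0)=(3b_1-b_2)\,\bigl(f_0(1)-f_0(2)\bigr)/8.
\]
In particular, $f_0(1)>f_0(2)$.

The policies at $0$ and at $\theta^*$ do not depend on the choice of $\phi$, so neither does $f_0$. We may thus choose $\phi=f_0$. Then $\delta>0$, the infimum in \eqref{eq:main} vanishes for $R=1$, and \eqref{eq:main} asserts that $\Delta\le\epsilon$. However,
\[
0<\epsilon=|L'(0)|=\frac{(b_2-b_1)\,\delta}{2}<\frac{4\delta}{160}<\frac{7\delta}{160}<\frac{(3b_1-b_2)\,\delta}{8}=\Delta.\qedhere
\]
\end{proof}

\section{Auxiliary Lemma}
Both lemmas concern a single MDP. The second is needed only for Proposition \ref{prop:grad}.

\begin{lemma}[Performance Difference \citep{kakade2002}]\label{lem:pd}
For any policies $\pi,\pi'$ and any distribution $\mu$ on $\cS$,
\[
(1-\gamma)\,\EE_\mu[V^{\pi}-V^{\pi'}]=\EE_{\sigma^\mu_\pi}[A^{\pi'}].
\]
\end{lemma}
\begin{proof}
Along the trajectory of $\pi$ started from $\mu$, \eqref{eq:Q} gives
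\[
\EE\bigl[A^{\pi'}(z_k)\bigr]=\EE\bigl[(1-\gamma)\,r(z_k)+\gamma V^{\pi'}(s_{k+1})-V^{\pi'}(s_k)\bigr].
\]
Multiply by $(1-\gamma)\gamma^k$ and sum over $k\ge0$. The terms involving $V^{\pi'}$ telescope.
\end{proof}

\begin{lemma}[Exponential Tilt]\label{lem:tilt}
For $t>0$, let $\pi_t(\cdot\given s)\propto\pi(\cdot\given s)\,e^{tu_t(s,\cdot)}$, where $|u_t(s,a)|\le M(s)<\infty$ and $u_t\to u$ pointwise as $t\downarrow0$. If $\EE_{\sigma^\mu_\pi}[M]<\infty$, then
\[
\frac{\EE_\mu[V^{\pi_t}-V^\pi]}{t}\longrightarrow\frac{\EE_{\sigma^\mu_\pi}[A^\pi u]}{1-\gamma},
\]
and the left-hand side is at most $4Q_{\max}\,\EE_{\sigma^\mu_\pi}[M]/(1-\gamma)$ in absolute value.
\end{lemma}
\begin{proof}
At each state, $\pi\,e^{t(u_t-M)}$ is proportional to $\pi_t$. By \eqref{eq:center}, the function $e^{t(u_t-M)}A^{\pi_t}$ therefore has mean zero under $\sigma^\mu_\pi$. Together with Lemma \ref{lem:pd} for $\pi'=\pi_t$, this gives, for every $\mu$,
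\begin{equation}\label{eq:tilt}
(1-\gamma)\,\EE_\mu[V^{\pi_t}-V^\pi]=\EE_{\sigma^\mu_\pi}\bigl[(e^{t(u_t-M)}-1)\,A^{\pi_t}\bigr].
\end{equation}
Since the exponent lies in $[-2tM,0]$, we have $|e^{t(u_t-M)}-1|\le\min\{1,2tM\}$, which proves the stated bound. Bounded convergence in \eqref{eq:tilt}, with $\mu$ a point mass or $\mu=P(\cdot\given z)$, shows that $V^{\pi_t}\to V^\pi$ and $Q^{\pi_t}\to Q^\pi$ pointwise, so $A^{\pi_t}\to A^\pi$. Now divide \eqref{eq:tilt} by $t$. By dominated convergence, the right-hand side tends to $\EE_{\sigma^\mu_\pi}[(u-M)A^\pi]$, and the term with $M$ vanishes by \eqref{eq:center}.
\end{proof}

\end{document}
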